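\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mc}{\mathcal}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal Data-Independent Schedules for Stochastic\\
Cox-Ingersoll-Ross Sampling from the Probability Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic Cox-Ingersoll-Ross (SCIR) algorithm targets a Dirichlet posterior without
discretization error, but minibatching still biases its output. We determine how far this bias
can be reduced by choosing the starting point, stepsizes and minibatches, independently of the
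data, while leaving the update unchanged. We consider $N$ fixed observations in $d\ge3$
categories, a symmetric prior with parameter $\alpha\le1$, and a minibatch size that properly
divides $N$. The error is the total variation error of the last iterate, in the worst case over
datasets whose nonzero counts are at least $c\le N/2$. Independent uniform minibatches, or a
constant stepsize, allow only polynomial convergence. In contrast, an explicit schedule built
from zeros of Jacobi polynomials reaches error $e^{-L}$ in $O(L/\log(1+c/L))$ passes, once $L$
exceeds a constant multiple of $\log(N/\alpha)$. We prove that no schedule does better, up to
an absolute constant. We also find the exact exponents as the number of passes $K$ grows with
everything else fixed. The best deterministic schedule has error
$\exp\{-(2\pi+o(1))\sqrt{(\alpha+c)K}\}$. For random schedules, when $d\ge4$ and $N\ge3c$, the
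constant $2\pi$ becomes $\sqrt6\,\pi$, and one coin flip suffices to attain it.
\end{abstract}

\section{Introduction}

Stochastic gradient Markov chain Monte Carlo \citep{Welling2011} makes two approximations: it
discretizes a diffusion, and it estimates the drift from a minibatch. For Dirichlet posteriors,
\citet{Baker2018} avoid the first by using the exact transitions of the Cox-Ingersoll-Ross
process. Their algorithm, SCIR, is designed for sparse posteriors, which put mass near the
boundary of the simplex. The second approximation remains. They show that it inflates the
variance by a term of the order of the stepsize, and they leave its reduction to further work.
\citet{Barile2024} reduce it with control variates, by changing the update and supplying it
with the full-data counts.

We ask how accurate the original update can be made by choosing its stepsizes and the order of
its minibatches. For Langevin samplers the order is known to matter. Random reshuffling reduces
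the bias \citep{Shaw2025}, and forward and backward sweeps make it second order in the stepsize
\citep{Paulin2025}. \citet{Franzese2022} identify second order as a bottleneck for their
minibatch splitting schemes. These rates are polynomial in the number of passes through the
data. High-accuracy methods exist for log-concave targets \citep{Chen2026}, but they use
different updates. The lower bounds of \citet{Nagapetyan2017}, \citet{Johndrow2020} and
\citet{Pillai2024} say roughly that subsampling cannot save on the cost of one pass. They do
not determine the best accuracy after many passes.

We answer this question for SCIR. Throughout, the $N$ categorical observations are fixed,
there are $d\ge3$ categories, the prior is symmetric with parameter $\alpha\le1$, and the
minibatch size properly divides $N$. The schedule does not depend on the data, and we measure
the total variation error of the last iterate over datasets whose nonzero counts are at least
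$c\le N/2$. When $L$ is at least a constant multiple of $\log(N/\alpha)$, the number of passes
needed for error $e^{-L}$ is
\[
  \frac{L}{\log(1+c/L)}
\]
up to absolute constants, and an explicit schedule attains it. So error $N^{-p}$, for a large
fixed $p$, costs a bounded number of passes when $c$ is of order $N$, and order $\log^2N$ passes
when $c=1$. As the number of passes $K$ grows with all else fixed, minus the logarithm of the
best error is asymptotic to $2\pi\sqrt{(\alpha+c)K}$ for deterministic schedules. It is
asymptotic to $\pi\sqrt{6(\alpha+c)K}$ for random ones, provided $d\ge4$ and $N\ge3c$.

The proofs read the moment generating function of \citet{Baker2018} as a quadrature rule. This
connects SCIR to rational approximation. For non-integer $a>0$, the best rational approximation
of degree $K$ to $x^a$ on $[0,1]$ has error of order $e^{-2\pi\sqrt{aK}}$ \citep{Stahl2003}. We
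do not use that theorem, but our lower bounds adapt the argument of \citet{Newman1964}, and our
sharpest schedules use the tapered clustering described by \citet{Trefethen2021}. The use of
quadrature nodes as stepsizes in a splitting method appears in \citet{McLachlan1995}. Proofs
are given in the appendices.

\section{SCIR with a General Schedule}

\subsection{The SCIR Update}
\label{sec:setup}

Let $z_1,\dots,z_N\in\{1,\dots,d\}$ with $d\ge3$, and let $T_j=\{i:z_i=j\}$. Under a symmetric
Dirichlet prior with parameter $0<\alpha\le1$, the posterior is $\mathrm{Dir}(a_1,\dots,a_d)$
with $a_j=\alpha+|T_j|$. The minibatch size is $n$, where $N=nB$ for an integer $B\ge2$. Step
$m$ of SCIR has a stepsize $h_m>0$ and a minibatch $S_m\subset\{1,\dots,N\}$ of size $n$. It
sets $\hat a_{mj}=\alpha+B|S_m\cap T_j|$ and draws, independently over $j$,
\begin{equation}
  \hat\theta_{mj}\sim\frac{1-e^{-h_m}}{2}\,
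  \chi^2\Big(2\hat a_{mj},\;2\hat\theta_{(m-1)j}\frac{e^{-h_m}}{1-e^{-h_m}}\Big),
  \label{eq:scir}
\end{equation}
where $\chi^2(\cdot,\cdot)$ is the non-central chi-squared distribution. After $M\ge1$ steps the
output is $\hat\omega=\hat\theta_M/\sum_j\hat\theta_{Mj}$.

A \emph{schedule} consists of the starting point $\hat\theta_0\in[0,\infty)^d$, the stepsizes
and the minibatches. It may be random, with any joint distribution that does not depend on the
data, and it is independent of the noise in \eqref{eq:scir}. It \emph{uses $K$ passes}, for an
integer $K\ge1$, if $M\le KB$. Independent minibatches, reshuffling, sweeps and decreasing
stepsizes are all included.

Fix an integer $1\le c\le N/2$ and put $a=\alpha+c$. Let $\mc Z_c$ be the datasets in which every
count $|T_j|$ is zero or at least $c$, so $\mc Z_1$ contains all datasets. The \emph{error} of a
schedule is the maximum over $\mc Z_c$ of the total variation distance between the law of
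$\hat\omega$ and the posterior. We write $\mc E_{\rm det}(K)$ and $\mc E_{\rm ran}(K)$ for the
infimum of the error over deterministic schedules, and over all schedules, that use $K$ passes.
These assumptions hold in every statement below.

\subsection{Schedules as Partitions of an Interval}

Put $v_m=1-\exp(-\sum_{l>m}h_l)$ and $u_m=v_m/v_0$, so that $1=u_0>\dots>u_M=0$. For
observation $i$, define the step function
\[
  g_i(u)=B\,\mathbf 1\{i\in S_m\}-1,\qquad u\in(u_m,u_{m-1}].
\]
For a bounded function $g$ on $(0,1]$ and complex $\lambda\notin(-\infty,-1]$, let
\[
  \Delta[g](\lambda)=\int_0^1 g(u)\,\frac{\lambda}{1+\lambda u}\,du .
\]
We write $\Delta_i=\Delta[g_i]$, $g_T=\sum_{i\in T}g_i$ and $\Delta_T=\Delta[g_T]$. The next
result is the variable-stepsize form of \citet[Theorem 4.1]{Baker2018}.

\begin{lem}
\label{lem:mgf}
Given the schedule, the variables $X_j=\hat\theta_{Mj}/v_0$ are independent. With
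$\mu_j=\hat\theta_{0j}(1-v_0)/v_0$ and $\lambda\ge0$,
\[
  \E e^{-\lambda X_j}=(1+\lambda)^{-a_j}
  \exp\Big\{-\Delta_{T_j}(\lambda)-\frac{\mu_j\lambda}{1+\lambda}\Big\}.
\]
\end{lem}

The factor $v_0$ cancels in $\hat\omega$. A run started at zero therefore has no burn-in error,
and it is described by a partition of $(0,1]$ into intervals labeled by minibatches. Every such
partition is realized by the stepsizes
\begin{equation}
  h_m=\log\frac{2-u_m}{2-u_{m-1}}.
  \label{eq:steps}
\end{equation}
The task is to label the interval so that each minibatch integrates the functions
$\lambda/(1+\lambda u)$ accurately. Small counts make large $\lambda$ relevant, and for large
$\lambda$ these functions are nearly singular at $u=0$.

\subsection{Standard Schedules}

Neither the stepsizes nor the order can give fast convergence alone.

\begin{prop}
\label{prop:poly}
Fix $N,n,d,\alpha,c$ and consider schedules that use $K$ passes, as $K\to\infty$.
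\begin{enumerate}
\item[(a)] If, given the stepsizes, the minibatches are independent and uniform, then the error
is $\Omega(1/K)$ for any stepsizes.
\item[(b)] If $h_1=\dots=h_M$, then the error is at least $K^{-a-o(1)}$ for any minibatches.
\end{enumerate}
\end{prop}

\section{The Jacobi Schedule}

We first divide an interval into $B$ sets that have the same polynomial moments. Such divisions
exist by the necklace theorem of \citet{Alon1987}, but we need an explicit one. For $|p|<1$, let
$x_1(p)<\dots<x_r(p)$ be the zeros of the Jacobi polynomial $P_r^{(-p,p)}$, which is orthogonal
on $[-1,1]$ for the weight $w_p(x)=\{(1+x)/(1-x)\}^p$. Define
\[
  E_p=\bigcup_{k=1}^r\big(x_k(-p),x_k(p)\big]\quad(0\le p<1),\qquad E_1=(-1,1].
\]

\begin{prop}
\label{prop:jacobi}
The sets $E_p$ increase with $p$, and $\int_{E_p}f=p\int_{-1}^1f$ for every polynomial $f$ of
degree less than $2r$.
\end{prop}

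For a single $p$ this is an instance of Markov's moment problem \citep{Krein1977}, solved by the
classical Pad\'e approximants of the binomial function. What matters here is that the solutions
are nested, so the sets $E_{b/B}\setminus E_{(b-1)/B}$ give the division we want. The labels run
through $2r$ alternating backward and forward sweeps. For example, $x_1(p)=p$ when $r=1$, and
the zeros are $p/2\pm(1/3-p^2/12)^{1/2}$ when $r=2$.

To handle sparsity we repeat the pattern on the dyadic \emph{blocks}
\[
  D_l=(2^{-l-1},2^{-l}]\quad(0\le l<J),\qquad D_J=(0,2^{-J}].
\]
Algorithm \ref{alg:jacobi} gives the result. Each block has $2r(B-1)$ interior cut points, so
the schedule uses $2r(J+1)$ passes.

\begin{algorithm}[H]
\caption{SCIR with the Jacobi schedule.}
\label{alg:jacobi}
\KwIn{Any partition of the observations into minibatches $\mc B_1,\dots,\mc B_B$; integers
$r\ge1$, $J\ge0$.}
Map $(-1,1]$ affinely onto each block, and give the image of
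$E_{b/B}\setminus E_{(b-1)/B}$ the label $\mc B_b$.\\
List all the endpoints as $1=u_0>\dots>u_M=0$, and set $\hat\theta_0\leftarrow0$.\\
\For{$m=1$ \KwTo $M$}{
Apply \eqref{eq:scir} with $h_m$ from \eqref{eq:steps} and $S_m$ the label of $(u_m,u_{m-1}]$.
}
\KwResult{$\hat\omega=\hat\theta_M/\sum_j\hat\theta_{Mj}$.}
\end{algorithm}

\medskip
For a target error $e^{-L}$ we take
\begin{equation}
  \Lambda=(e^{4L/c}-1)^{1/2},\qquad J=\max\{0,\lceil\log_2(2\Lambda)\rceil\},\qquad
  r=\Big\lceil\frac{L}{\log\max(3/2,1/\Lambda)}\Big\rceil .
  \label{eq:tuning}
\end{equation}
The choice $c=1$ needs no knowledge of the counts.

\section{Theoretical Analysis}

Our first theorem shows that the Jacobi schedule is optimal up to a constant factor. The
constant does not depend on the number of observations, the minibatch size, the dimension or
the sparsity.

\begin{thm}
\label{thm:uniform}
There are absolute constants $C_0$ and $C$ such that the following holds. Let
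$L\ge C_0\log(N/\alpha)$ and $\mc K=L/\log(1+c/L)$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:jacobi}, tuned by \eqref{eq:tuning}, has error at most $e^{-L}$
and uses at most $C\mc K$ passes.
\item[(b)] If any schedule, deterministic or random, uses $K$ passes and has error at most
$e^{-L}$, then $K\ge\mc K/C$.
\end{enumerate}
\end{thm}

When $L$ is large compared with $c$ we have $\mc K\approx L^2/c$, so the best convergence is
root-exponential. The second theorem gives the exact exponents.

\begin{thm}
\label{thm:sharp}
Fix $N,n,d,\alpha,c$, let $a=\alpha+c$, and let $K\to\infty$. Then
\[
  \mc E_{\rm det}(K)=\exp\big\{-(2\pi+o(1))\sqrt{aK}\big\}.
\]
If also $d\ge4$ and $N\ge3c$, then
\[
  \mc E_{\rm ran}(K)=\exp\big\{-(\sqrt6\,\pi+o(1))\sqrt{aK}\big\},
\]
and this rate is attained by choosing between two deterministic schedules with a fair coin.
\end{thm}

The following informal calculation explains the constants. Write $u=e^{-xL/a}$ with
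$0\le x\le1$, and cycle through the minibatches $L\xi(x)/(2\pi^2)$ times per unit of $\log u$.
This takes $L^2\int_0^1\xi/(2\pi^2a)$ passes. A coordinate with count $c$ is as small as $u$ with
probability about $e^{-xL}$, and there it causes a relative error of about $e^{-L\xi(x)}$. A
deterministic schedule therefore needs $\xi(x)\ge1-x$. A random phase cancels the linear part
of this error, which relaxes the condition to $\xi(x)\ge(1-x)/2$. It cannot cancel the
dependence that a shared schedule creates between two small coordinates, and this requires
$\xi(x)\ge1-2x$. The integral of $\xi$ thus falls from $1/2$ to $1/3$.

\section{Discussion}

For fixed categorical data, choosing the stepsizes and the minibatch order together changes the
convergence of SCIR from polynomial to root-exponential, with no change to the update. The
remaining cost is governed by the smallest nonzero count. Rare categories therefore stay
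expensive after the discretization error is removed.

The results describe the SCIR recursion and are not query lower bounds. A sampler that
accumulates the counts separately can make an exact draw after one pass. We also do not treat
ergodic averages, schedules that adapt to the data, or latent labels that are resampled during
the run, as in topic models. The schedules that attain Theorem \ref{thm:sharp} use a rounding
step that is not in closed form, and the $o(1)$ terms there depend on the fixed parameters.
Algorithm \ref{alg:jacobi} has neither drawback.

\appendix

\section{Proofs}

Lemmas are stated where they are first needed and proved in Appendix \ref{sec:lemmas}. The
letter $C$ denotes an absolute constant. The constant $C_*$ may depend on $N,n,d,\alpha,c$ and
on fixed auxiliary parameters such as $\kappa$. Both may change between occurrences. Gamma
distributions have unit rate. For a set $T$ of observations, write
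\[
  \phi(\lambda)=(1+\lambda)^{-\alpha-|T|},\qquad \phi_T=\phi\,e^{-\Delta_T},\qquad
  F_T=\phi_T-\phi .
\]
Thus $\phi$ is the Laplace transform of the target for a category with members $T$, and $\phi_T$
is that of the rescaled SCIR coordinate started at zero. Define
\[
  \norm{f}_{\beta,\vartheta}=\int_0^\infty|f(te^{\ii\vartheta})|(1+t)^{-\beta-1}dt,\qquad
  \norm f_\beta=\norm f_{\beta,0}.
\]
On the sector $\Sigma=\{|\arg\lambda|\le2\pi/3\}$ we have, for $u\ge0$,
\begin{equation}
  |1+\lambda u|\ge(1+|\lambda|u)/2 .
  \label{eq:sector}
\end{equation}
Every schedule satisfies $\sum_ig_i=0$, $|g_i|\ge1$ and $|g_T|\le N$. If it uses $K$ passes,
some observation $i$ lies in at most $Mn/N\le K$ minibatches. \emph{For this $i$, the function
$g_i$ has at most $2K$ sign changes.}

\subsection{Proof of Proposition \ref{prop:poly}}

\begin{lem}
\label{lem:real}
Suppose a schedule has error at most $\delta$. Let $0<\kappa\le1$, and let $T$ be a uniform set
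of $c$ observations, independent of the schedule. Then
\begin{align}
  \E\int_0^\infty\Delta_T(\lambda)^2(1+\lambda)^{-a-1-2\kappa}d\lambda
    &\le CN^2\delta/(\alpha\kappa^2),\label{eq:square}\\
  \E\max_i\norm{\Delta_i}_{a/2+2\kappa}&\le CN^2\{\delta/(\alpha\kappa^3)\}^{1/2}.
    \label{eq:ran}
\end{align}
If the schedule is deterministic, then also
\begin{equation}
  \max_i\norm{\Delta_i}_{a+2\kappa}\le CN^3\delta/(\alpha\kappa^2).\label{eq:det}
\end{equation}
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
(a) Given $T$ and the stepsizes, the values of $g_T$ on the $M$ intervals are independent, with
mean zero and a fixed positive variance. The integrals of $\lambda/(1+\lambda u)$ over these
intervals sum to $\log(1+\lambda)$. By Cauchy-Schwarz,
$\E\Delta_T(\lambda)^2\ge\log^2(1+\lambda)/(C_*K)$. Now apply \eqref{eq:square}.

(b) Here $u_{M-1}=(1-e^{-h})/(1-e^{-Mh})\ge1/M$, so $g_i$ is constant on $(0,1/M]$. For
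$\lambda\ge5NM$,
\[
  |\Delta_i(2\lambda)-\Delta_i(\lambda)|
  =\Big|\int_0^1\frac{g_i(u)\,\lambda\,du}{(1+\lambda u)(1+2\lambda u)}\Big|
  \ge\log\frac32-\frac{NM}{2\lambda}\ge0.3 .
\]
Integrating against $(1+\lambda)^{-\beta-1}$ gives $\norm{\Delta_i}_\beta\ge K^{-\beta}/C_*$. By
\eqref{eq:ran}, $\delta\ge K^{-a-4\kappa}/C_*$, and $\kappa$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition \ref{prop:jacobi}}

\begin{proof}
The zeros of a Jacobi polynomial decrease in its first parameter and increase in its second
\citep[Theorem 6.21.1]{Szego1975}. So $x_k(p)$ increases with $p$, and the sets are nested.

The moment identity is trivial for $p\in\{0,1\}$. For $|p|<1$, let $Q_p$ be the monic polynomial
with zeros $x_k(p)$. Cauchy's formula gives, off $[-1,1]$,
\[
  f_p(\zeta):=\Big(\frac{\zeta+1}{\zeta-1}\Big)^p
  =1+\frac{\sin\pi p}{\pi}\int_{-1}^1\frac{w_p(x)}{\zeta-x}\,dx .
\]
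Let $0<p<1$. Gaussian quadrature for $w_p$ gives weights $\gamma_k>0$ such that
\[
  R(\zeta):=1+\sum_{k=1}^r\frac{\gamma_k}{\zeta-x_k(p)}=f_p(\zeta)+O(\zeta^{-2r-1})
\]
at infinity. Write $R=P/Q_p$ with $P$ monic of degree $r$. Since $f_pf_{-p}=1$, we have
$Pf_{-p}-Q_p=O(\zeta^{-r-1})$. Up to a polynomial, $Pf_{-p}$ is a nonzero multiple of
$\int P(x)w_{-p}(x)(\zeta-x)^{-1}dx$. Hence $P$ is orthogonal under $w_{-p}$ to all polynomials
of lower degree, and $P=Q_{-p}$.

As the $\gamma_k$ are positive, $R$ has a zero to the left of $x_1(p)$ and one between each pair
of consecutive poles. The intervals that form $E_p$ are therefore disjoint, and
\[
  \int_{E_p}\frac{dx}{\zeta-x}-p\int_{-1}^1\frac{dx}{\zeta-x}
  =\log\frac{Q_{-p}(\zeta)}{Q_p(\zeta)}-\log f_p(\zeta)=O(\zeta^{-2r-1}).
\]
Comparing coefficients shows that the moments of degree less than $2r$ agree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uniform}}

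The upper bound uses two lemmas and the lower bound uses a third.

\begin{lem}
\label{lem:cancel}
Suppose $|g|\le N$, and on each block $D_0,\dots,D_J$ the function $g$ is orthogonal to all
polynomials of degree less than $q$. Then for $\lambda\in\Sigma$ with $|\lambda|\le2^{J-1}$,
\[
  |\Delta[g](\lambda)|\le2N\log(1+|\lambda|)\min(2/3,|\lambda|)^q .
\]
\end{lem}

\begin{lem}
\label{lem:tv}
Fix a deterministic schedule and a set $T$ with $|T|\ge c$. For $\lambda\in\Sigma$, put
$t=|\lambda|$ and $A(\lambda)=\exp\{4(N+1)\,\big||\arg\lambda|-\pi/2\big|\}$.
\begin{enumerate}
\item[(a)] The ratios $|\phi_T(\lambda)/\phi_T(\ii t)|$ and $|\phi(\lambda)/\phi(\ii t)|$ lie
between $1/A(\lambda)$ and $A(\lambda)$. In particular,
$|F_T(\lambda)|\le A(\lambda)(1+t^2)^{-a/2}|\Delta_T(\lambda)|e^{|\Delta_T(\lambda)|}$.
\item[(b)] If $t\ge\Lambda>0$, then
$|F_T(\lambda)|\le2A(\lambda)e^{|\Delta_T(\ii\Lambda)|}(1+\Lambda^2)^{-c/2}(1+t^2)^{-\alpha/2}$.
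\item[(c)] For $0<\gamma\le\pi/6$, the total variation distance between the laws with transforms
$\phi_T$ and $\phi$ is at most $\gamma^{-1}\int_0^\infty|F_T(te^{\ii(\pi/2+\gamma)})|\,dt/t$.
\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:signs}
Let $g$ be a step function with $|g|\ge1$ and at most $k$ sign changes, where $k\ge1$. For all
$\beta,\sigma>0$,
\[
  -\log\norm{\Delta[g]}_\beta\le2+(\beta+1)\sigma+Ck\log(1+1/\sigma).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
We take $C_0$ large. Since $N/\alpha\ge2$, this also makes $L$ large.

(a) By Lemma \ref{lem:mgf} the coordinates are independent, and those of empty categories are
exact. Let $T$ be a nonempty category. Proposition \ref{prop:jacobi} shows that $g_T$ satisfies
Lemma \ref{lem:cancel} with $q=2r$. Since $\Lambda\le e^{2L}$, the tuning \eqref{eq:tuning} gives
\[
  |\Delta_T(\lambda)|\le2Ne^{-2L}\log(1+|\lambda|)\le1\qquad
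  (\lambda\in\Sigma,\ |\lambda|\le\Lambda).
\]
Also $(1+\Lambda^2)^{-c/2}=e^{-2L}$ and $\Lambda\ge1/N$. Apply Lemma \ref{lem:tv} with
$\gamma=1/(N+1)$, so that $A=e^4$ on the ray. The error of this coordinate is at most
\[
  CNe^{-2L}\Big\{N\int_0^\Lambda\frac{\log(1+t)}{(1+t^2)^{1/2}}\frac{dt}t
  +\int_\Lambda^\infty(1+t^2)^{-\alpha/2}\frac{dt}t\Big\}\le\frac{CN^2e^{-2L}}\alpha .
\]
There are at most $N$ nonempty categories, and normalization does not increase total variation.
So the error is at most $CN^3e^{-2L}/\alpha\le e^{-L}$.

It remains to bound $2r(J+1)$. Note that $\mc K\ge L/\log N\ge1$. If $c\ge20L$, then
$\Lambda^2\le5L/c\le1/4$. Hence $J=0$ and $r\le1+2L/\log(c/(5L))\le C\mc K$. If $c<20L$, then
$r\le CL$ and $J+1\le CL/c$, while $L^2/c\le\mc K$.

(b) Take $\kappa=1/2$ and $\beta=a/2+1$, so $\beta+1\le3c$. By \eqref{eq:ran}, some realization
of the schedule has $\max_i\norm{\Delta_i}_\beta\le e^{-L/4}$. Choose $i$ so that $g_i$ has at
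most $2K$ sign changes. Lemma \ref{lem:signs} with $\sigma=L/(24c)$ gives
\[
  L/4\le2+L/8+CK\log(1+24c/L).
\]
Since $\log(1+24x)\le24\log(1+x)$, it follows that $K\ge\mc K/C$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}: Lower Bounds}

Fix $0<\kappa<1/10$. The first lemma uses two rare categories to control $\Delta_i$ on the
imaginary axis. The second counts sign changes locally, with the exact constant.

\begin{lem}
\label{lem:imag}
If $d\ge4$, $N\ge3c$ and a schedule has error at most $\delta\le1$, then
\[
  \E\max_i\norm{\Delta_i}_{a+2\kappa,\pi/2}\le C_*\delta^{(1-\kappa)/2}.
\]
\end{lem}

\begin{lem}
\label{lem:local}
Fix $\vartheta\in\{0,\pi/2\}$, $\beta>0$ and $0\le x_0<x_1\le1/\beta$. Let $g$ be a step function
with $1\le|g|\le N$ and $\norm{\Delta[g]}_{\beta,\vartheta}\le e^{-D}$. For large $D$, the number
of sign changes of $s\mapsto g(e^{-s})$ in $(x_0D,x_1D)$ is at least
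\[
  \frac{D^2}{\pi(\pi-\vartheta)}\int_{x_0}^{x_1}(1-\beta x)\,dx-C_*D^{5/3}.
\]
\end{lem}

\begin{proof}[Proof of the lower bounds]
Suppose a schedule uses $K$ passes and has error at most $e^{-L}$, and let $L\to\infty$. If it is
deterministic, take $i$ with at most $2K$ sign changes. By \eqref{eq:det}, Lemma \ref{lem:local}
applies with $\vartheta=0$, $\beta=a+2\kappa$, $[x_0,x_1]=[0,1/\beta]$ and $D=L-C_*$. This gives
$2K\ge(1-o(1))L^2/(2\pi^2\beta)$. Letting $\kappa\to0$ yields $\liminf K/L^2\ge1/(4\pi^2a)$.

For a random schedule, put $\beta_1=a/2+2\kappa$ and $\beta_2=a+2\kappa$. By \eqref{eq:ran} and
Lemma \ref{lem:imag}, some realization satisfies
\[
  \max_i\norm{\Delta_i}_{\beta_1}+\max_i\norm{\Delta_i}_{\beta_2,\pi/2}\le e^{-D},
  \qquad D=(1-\kappa)L/2-C_* .
\]
Again take $i$ with at most $2K$ sign changes. Apply Lemma \ref{lem:local} on the imaginary axis
below $x=2/(3a)$ and on the real axis above it:
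\[
  2K\ge\frac{D^2}{\pi^2}\Big\{2\int_0^{2/(3a)}(1-\beta_2x)\,dx
  +\int_{2/(3a)}^{1/\beta_1}(1-\beta_1x)\,dx\Big\}-C_*D^{5/3}.
\]
As $\kappa\to0$ the braces tend to $8/(9a)+4/(9a)=4/(3a)$. Hence
$\liminf K/L^2\ge1/(6\pi^2a)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}: Upper Bounds}

For an interval $I$ of length at least one, define the entire function
$\chi_I(s)=\pi^{-1/2}\int_Ie^{-(s-x)^2}dx$. On the real line it is positive, it is bounded away
from one, and it is at least $1/3$ on $I$. For real $s$ and $t$,
\begin{equation}
  |\chi_I(s+\ii t)|\le e^{t^2}\chi_I(s),\qquad
  |\chi_I(s)-\mathbf 1_I(s)|\le e^{-\mathrm{dist}(s,\partial I)^2}.
  \label{eq:chi}
\end{equation}

We treat both cases together. In the deterministic case, put $\xi(x)=1-x$ and $U=0$. In the
random case, put $\xi(x)=\max\{1-2x,(1-x)/2\}$ and let $U$ be uniform on $\{0,\pi\}$. Fix
$0<\kappa<1/10$ and a real polynomial $P$ with $\xi+2\kappa\le P\le\xi+3\kappa$ on $[0,1]$. For
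large $L$, define
\[
  \ell=L/a,\qquad\Lambda=e^\ell,\qquad\Phi(s)=\frac L\pi\int_0^sP(x/\ell)\,dx,\qquad
  \chi=\chi_{[\kappa\ell,(1-\kappa)\ell]}.
\]
Let $\Pi_b$ be the $2\pi$-periodic function that equals $B-1$ on $[2\pi(b-1)/B,2\pi b/B)$ and
$-1$ on the rest of the period. A smoothed version of cyclic order is given by
\[
  \tilde g_{b,U}(e^{-s})=\chi(s)\,\Pi_b(\Phi(s)+U).
\]
For $\lambda\in\Sigma$ with $|\lambda|\le\Lambda$, put
\[
  x_\lambda=\ell^{-1}\max(0,\log|\lambda|),\qquad
  \eta(\lambda)=\exp\{-L\xi(x_\lambda)(1-|\arg\lambda|/\pi)\}\in[e^{-L},1].
\]

\begin{lem}
\label{lem:chirp}
For large $L$, such $\lambda$, and $U\in\{0,\pi\}$,
\[
  |\Delta[\tilde g_{b,U}](\lambda)|\le C_*\min(1,|\lambda|)\,\eta(\lambda),\qquad
  |\Delta[\tilde g_{b,0}+\tilde g_{b,\pi}](\lambda)|
  \le C_*\min(1,|\lambda|)\{\eta(\lambda)^2+e^{-L}\}.
\]
\end{lem}

The next lemma is a standard purification argument, in the tradition of \citet{Dvoretzky1951}.

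\begin{lem}
\label{lem:round}
Let $W_1,\dots,W_B$ be measurable functions on a bounded interval that are bounded below by a
positive constant and sum to one. For each $q\ge1$ the interval can be cut into at most $B^2q$
subintervals, labeled by $1,\dots,B$, so that the indicator of label $b$ and the function $W_b$
have the same moments of degree less than $q$.
\end{lem}

\begin{proof}[Proof of the upper bounds]
\emph{The schedule.} Start at zero. Take $J=\lceil\ell/\log2\rceil+1$, so that
$\Lambda\le2^{J-1}$. Call a block inner if $s=-\log u$ stays in $[2\kappa\ell,(1-2\kappa)\ell]$ on
it. On inner blocks, use the minibatch $\mc B_b$ wherever $\Pi_b(\Phi(s)+U)=B-1$. There are at
most $6\kappa\ell+5$ other blocks. On each of them, apply Lemma \ref{lem:round} with
$W_b=(1+\tilde g_{b,U})/B$ and $q=\lceil5L\rceil$. The inner blocks take at most
$B\Phi(\ell)/(2\pi)+2$ steps in total. The number of passes is therefore at most
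\begin{equation}
  \frac{L^2}{2\pi^2a}\Big(\int_0^1\xi+3\kappa\Big)+\frac{30B\kappa L^2}a+C_*L .
  \label{eq:passes}
\end{equation}

\emph{The transforms.} Let $i\in\mc B_b$. On inner blocks
$|g_i-\tilde g_{b,U}|\le Be^{-\kappa^2\ell^2}$, by \eqref{eq:chi}. The part of
$g_i-\tilde g_{b,U}$ on the other blocks satisfies Lemma \ref{lem:cancel}, and
$(2/3)^q\le e^{-2L}$. Hence
$|\Delta_i-\Delta[\tilde g_{b,U}]|\le C_*\min(1,|\lambda|)e^{-L}$ for $\lambda\in\Sigma$,
$|\lambda|\le\Lambda$. Summing over a nonempty category $T$, Lemma \ref{lem:chirp} gives
\[
  |\Delta_T|\le C_*\min(1,|\lambda|)\,\eta,\qquad\text{and in the random case}\qquad
  |\E\Delta_T|\le C_*\min(1,|\lambda|)(\eta^2+e^{-L}).
\]
In particular, $\Delta_T$ is bounded in this range. Put $\tau(t)=\min\{1,t,(\Lambda/t)^\alpha\}$,
so that $\int_0^\infty\tau(t)\,dt/t\le C_*L$. We claim that
\begin{align}
  |F_T(\lambda)|&\le C_*e^{-L/2}\tau(|\lambda|)&&\text{if }\arg\lambda=\pi/2+1/L,
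  \label{eq:half}\\
  |\E F_T(\lambda)|&\le C_*e^{-L}\tau(|\lambda|)&&\text{if }|\arg\lambda|\le2/L.
  \label{eq:full}
\end{align}
For $|\lambda|\ge\Lambda$ both follow from Lemma \ref{lem:tv}(b), as $\Lambda^{-a}=e^{-L}$. For
$|\lambda|\le\Lambda$ we have $|\phi(\lambda)|\le C_*e^{-Lx_\lambda}$, and \eqref{eq:half} follows
from $x+\xi(x)/2\ge1/2$. In the deterministic case \eqref{eq:full} follows from $x+\xi(x)=1$. In
the random case it follows from $x+2\xi(x)\ge1$ and
$|\E F_T|\le|\phi|(|\E\Delta_T|+C_*\E|\Delta_T|^2)$.

\emph{Normalization.} Given $U$, the law of $(X_1,\dots,X_d)$ is $\bigotimes_j(\nu_j+\epsilon_j)$,
where $\nu_j=\Ga(a_j)$ and $\epsilon_j$ is a signed measure. By Lemma \ref{lem:tv}(c) and
\eqref{eq:half}, $\epsilon_j$ has total variation at most $C_*L^2e^{-L/2}$. Expand the product.
The terms with two or more factors $\epsilon_j$ contribute at most $C_*L^4e^{-L}$.

Consider the term whose only such factor is $\epsilon_j$, averaged over $U$. The other
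coordinates are exact gamma variables, so their sum $G$ is independent of their proportions. The
normalized vector is a function of these proportions and of $G/X_j$. Fix an integer
$k>N+d\alpha$. We can write $G$ as $G_k\sim\Ga(k)$ times an independent beta variable. So, after
normalization, this term is bounded by the change in the law of $G_k/X_j$. As in the Post-Widder
inversion formula, $G_k/X_j$ has density
$\lambda^{k-1}\E[X_j^ke^{-\lambda X_j}]/(k-1)!$. The term is therefore at most
\[
  \frac1{(k-1)!}\int_0^\infty\lambda^{k-1}
  \Big|\frac{d^k}{d\lambda^k}\E F_{T_j}(\lambda)\Big|d\lambda\le C_*L^{k+1}e^{-L},
\]
by \eqref{eq:full} and Cauchy's estimate on the disc of radius $\lambda/L$ about $\lambda$.

The error is thus at most $e^{-L+o(L)}$. Since $\int_0^1\xi$ equals $1/2$ in the deterministic
case and $1/3$ in the random case, the result follows by letting $\kappa\to0$ in
\eqref{eq:passes}.
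\end{proof}

\section{Proofs of Lemmas}
\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:mgf}}

\begin{proof}
Independence is immediate, so we drop the index $j$. Put
$\lambda_m=\lambda(1-v_m)/(1+\lambda v_m)$. Since $1-v_{m-1}=(1-v_m)e^{-h_m}$, we have
$1+\lambda_m(1-e^{-h_m})=(1+\lambda v_{m-1})/(1+\lambda v_m)$. The transform of the non-central
chi-squared distribution then gives
\[
  \E\big[e^{-\lambda_m\hat\theta_m}\mid\hat\theta_{m-1}\big]
  =\Big(\frac{1+\lambda v_{m-1}}{1+\lambda v_m}\Big)^{-\hat a_m}
  e^{-\lambda_{m-1}\hat\theta_{m-1}}.
\]
Iterate from $\lambda_M=\lambda$ and replace $\lambda$ by $\lambda/v_0$. The logarithm of the
ratio becomes $\int_{u_m}^{u_{m-1}}\lambda(1+\lambda u)^{-1}du$, and on this interval
$\hat a_{mj}=a_j+g_{T_j}(u)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}

\begin{proof}
\emph{Removing the starting point.} By Lemma \ref{lem:mgf}, given the schedule we may write
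$X_j=X_j^0+\Ga(Y_j)$. Here $X^0$ is the run started at zero, $Y_j\sim\mathrm{Poisson}(\mu_j)$,
the summands are independent, and $\Ga(0)=0$. Keep the first $d'=\min(d,4)$ coordinates, and
call their normalization $\omega'$. Put $N'=N+d'\alpha$ and $Y=\sum_{j\le d'}Y_j$.

Consider the datasets with all observations in category 1 and with all in category 2. For both,
every $\Delta_{T_j}$ vanishes, so given the $Y_j$ the vector $\omega'$ is Dirichlet with
parameters $a_j+Y_j$. The two values of $\E\omega'_1$ differ by $\E[N/(N'+Y)]$. The two posterior
values differ by $N/N'$. Hence
\[
  2\delta\ge\frac{N}{N'(N'+1)}\,\mathbb P(Y\ge1),
\]
and $\mathbb P(Y\ge1)\le CN\delta$. The law of $Y$ does not depend on the data. So on every
dataset in $\mc Z_c$, the normalization of $(X^0_j)_{j\le d'}$ is within $CN\delta$ of its target.

\emph{An empty category fixes the scale.} Take a dataset in $\mc Z_c$ with $T_3$ empty. Then
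$X^0_3\sim\Ga(\alpha)$, independently of the schedule and of the other coordinates. Write
$y_+^{\alpha-1}=y^{\alpha-1}\mathbf 1\{y>0\}$. For $x,y\ge0$, direct integration gives
\[
  \E(1-x/X^0_3)_+^{\alpha-1}=e^{-x},\qquad
  \int_0^t(1-\lambda y)_+^{\alpha-1}d\lambda\le t/\alpha .
\]
Let $V$ be $X^0_1$, or $|X^0_1-X^0_4|$ if $d\ge4$. Let $V^*$ be the same function of independent
$\Ga(a_j)$ variables. Test $y=V/X^0_3$ against
$\int_0^t\varsigma(\lambda)(1-\lambda y)_+^{\alpha-1}d\lambda$, with an arbitrary sign function
$\varsigma$. This proves
\begin{equation}
  \int_0^\infty\big|\E e^{-\lambda V}-\E e^{-\lambda V^*}\big|\,w(\lambda)\,d\lambda
  \le\frac{CN\delta}\alpha\int_0^\infty w(\lambda)\,d\lambda
  \label{eq:test}
\end{equation}
for $w=\mathbf 1_{[0,t]}$. By mixing, it holds for every nonincreasing $w\ge0$.

\emph{One rare category.} Put $T$ in category 1 and all other observations in category 2. Take
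$V=X^0_1$ and $w=(1+\lambda)^{-1-\kappa}$, whose integral is $1/\kappa$. For $\lambda>0$,
\begin{equation}
  1+|\Delta_T(\lambda)|\le1+N\log(1+\lambda)\le N(1+\lambda)^\kappa/\kappa .
  \label{eq:crude}
\end{equation}
For a deterministic schedule the difference in \eqref{eq:test} is $F_T$. The inequality
$|e^{-x}-1|\ge|x|/(1+|x|)$ then gives
$\norm{\Delta_T}_{a+2\kappa}\le CN^2\delta/(\alpha\kappa^2)$ for every $T$.

For a general schedule, put $\psi(x)=e^{-x}-1+x$, so that $\psi(x)\ge x^2/(2+2|x|)$ for real $x$.
Let $\bar F=\E F_T$, averaged over both $T$ and the schedule. Since $\sum_ig_i=0$, we have
$\E\Delta_T=0$. So on the positive axis, for every nonincreasing $w\ge0$,
\begin{equation}
  \bar F=\phi\,\E\psi(\Delta_T)\ge0,\qquad
  \int_0^\infty\bar Fw\le\frac{CN\delta}\alpha\int_0^\infty w .
  \label{eq:jensen}
\end{equation}
With \eqref{eq:crude} this proves \eqref{eq:square}. Cauchy-Schwarz then gives
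$\E\norm{\Delta_T}_{a/2+2\kappa}\le CN\{\delta/(\alpha\kappa^3)\}^{1/2}$.

\emph{Single observations.} Fix the schedule. We have
$\Delta_i=N^{-1}\sum_{i'\ne i}(\Delta_i-\Delta_{i'})$. Let $(i,i')$ be a uniform pair of distinct
observations, and let $T_0$ be a uniform set of $c-1$ others. Then
$\Delta_i-\Delta_{i'}=\Delta_{T_0\cup\{i\}}-\Delta_{T_0\cup\{i'\}}$, and both sets are uniform.
So for any seminorm,
\begin{equation}
  \max_i\norm{\Delta_i}\le\sum_i\norm{\Delta_i}\le2N\,\E_T\norm{\Delta_T}.
  \label{eq:single}
\end{equation}
This gives \eqref{eq:ran} and \eqref{eq:det}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cancel}}

\begin{proof}
Let $f(u)=\lambda/(1+\lambda u)$. On a block with midpoint $u_*$ we have
$f(u)=f(u_*)/\{1+f(u_*)(u-u_*)\}$. So $f(u)$ differs from a polynomial of degree less than $q$ by
$f(u)\{-f(u_*)(u-u_*)\}^q$. If the block has length $w$, then \eqref{eq:sector} gives
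\[
  |f(u_*)(u-u_*)|\le\frac{w|\lambda|}{1+|\lambda|u_*}\le\min(2/3,|\lambda|).
\]
Here we used $w=2u_*/3$ on $D_0,\dots,D_{J-1}$ and $w|\lambda|\le1/2$ on $D_J$. Finally,
$\int_0^1|f|\le2\log(1+|\lambda|)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tv}}

\begin{proof}
Put $\hat a(u)=\alpha+|T|+g_T(u)\in[\alpha,N+1]$, so that $\log\phi_T=-\Delta[\hat a]$.

(a) By \eqref{eq:sector}, the derivative of $\log\phi_T$ with respect to $\arg\lambda$ has modulus
at most $(N+1)\int_0^1t\,|1+\lambda u|^{-2}du\le4(N+1)$. The same holds for $\phi$, and both
moduli are unchanged by conjugating $\lambda$. For the last claim use
$|e^{-x}-1|\le|x|e^{|x|}$.

(b) The function
\[
  (1+t^2)^{\alpha/2}|\phi_T(\ii t)|
  =\exp\Big\{-\int_0^1(\hat a(u)-\alpha)\frac{t^2u}{1+t^2u^2}\,du\Big\}
\]
is nonincreasing in $t$. At $t=\Lambda$ it is at most
$e^{|\Delta_T(\ii\Lambda)|}(1+\Lambda^2)^{-c/2}$. The same bound holds for $\phi$. Now apply (a).

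(c) Let $\Gamma$ consist of the rays $\arg\lambda=\pm(\pi/2+\gamma)$, oriented upwards, and put
$f(x)=(2\pi\ii)^{-1}\int_\Gamma e^{\lambda x}F_T(\lambda)\,d\lambda$ for $x>0$. In $\Sigma$, the
function $F_T$ is $O(|\lambda|)$ at zero and $O(|\lambda|^{-\alpha})$ at infinity. Hence
\[
  \int_0^\infty|f(x)|\,dx\le\frac1{\pi\sin\gamma}
  \int_0^\infty|F_T(te^{\ii(\pi/2+\gamma)})|\frac{dt}t<\infty .
\]
By Fubini's theorem and Cauchy's formula, the Laplace transform of $f$ is $F_T$. So $f$ is the
density of the difference of the two laws.
\end{proof}

\subsection{Proof of Lemma \ref{lem:signs}}

\begin{proof}
Let $w_l$ be the points where $g$ changes sign. Put $y_0=1/(e^\sigma-1)$, $x(u)=\sqrt{u+y_0}$ and
\[
  R(u)=\{\sqrt{y_0}+x(u)\}^{-4}\prod_l\frac{x(u)-x(w_l)}{x(u)+x(w_l)}.
\]
This function is analytic off $(-\infty,-y_0]$ and is $O(|u|^{-2})$ at infinity. On either side
of the cut $|R(-y)|=y^{-2}$. The product $gR$ has constant sign on $(0,1]$, and
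$\int_0^1g(u)(u+y)^{-1}du=\Delta[g](1/y)$. Cauchy's formula around the cut therefore gives
\[
  \int_0^1|R|\le\Big|\int_0^1gR\Big|
  \le\frac1\pi\int_{y_0}^\infty|\Delta[g](1/y)|\frac{dy}{y^2}
  \le\frac{e^{(\beta+1)\sigma}}\pi\norm{\Delta[g]}_\beta .
\]
The variable $s=\log(u+y_0)$ ranges over an interval of length $\sigma$. In this variable the
product in $R$ has modulus $e^{-V(s)}$, where $V(s)=\sum_l\log\coth(|s-s_l|/4)$. Each summand has
mean at most $C\log(1+1/\sigma)$ over the interval. For $\sigma\le1$ this follows from
$\coth y\le1+1/y$. For $\sigma\ge1$ it follows from
\begin{equation}
  \int_{-\infty}^\infty\log\coth|y|\,dy=\pi^2/4 .
  \label{eq:newman}
\end{equation}
Since $|R|\ge e^{-V}/\{16(u+y_0)^2\}$, Jensen's inequality gives
\[
  \int_0^1|R|\,du\ge\frac{\sigma}{16(1+y_0)}(1+1/\sigma)^{-Ck}.
\]
Finally, $\sigma/(1+y_0)=\sigma(1-e^{-\sigma})\ge(1+1/\sigma)^{-2}$ and $\log(16/\pi)<2$.
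\end{proof}

\subsection{Proof of Lemma \ref{lem:imag}}

\begin{proof}
Let $p_t(x)=t/\{\pi(t^2+x^2)\}$. We use the two-constants theorem in the following form. Suppose
$f$ is analytic in $0<\arg\lambda<\vartheta_1\le\pi$, and is continuous and bounded by $C_*$ on
the closure. Then for fixed $0<\vartheta<\vartheta_1$ and all $t>0$,
\begin{equation}
  |f(te^{\ii\vartheta})|\le C_*\Big(\int_0^\infty|f(\lambda)|\,p_t(\lambda)\,d\lambda
  \Big)^{1-\vartheta/\vartheta_1}.
  \label{eq:two}
\end{equation}
Indeed, $\log|f|$ is subharmonic, and the positive axis has harmonic measure
$1-\vartheta/\vartheta_1$. With $q=\pi/\vartheta_1\ge1$, the density of this measure is at most
$C_*t^q\lambda^{q-1}/(t^{2q}+\lambda^{2q})\le C_*p_t(\lambda)$. Jensen's inequality gives
\eqref{eq:two}.

\emph{A covariance is small.} Let $(T,T')$ be a uniform pair of disjoint sets of size $c$. Put
them in categories 1 and 4, and put the rest in category 2. This dataset is in $\mc Z_c$ because
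$N\ge3c$. Define
\[
  \varpi(t)=\int_0^\infty p_\lambda(t)(1+\lambda)^{-1-3\kappa}d\lambda .
\]
This weight is even and decreasing in $|t|$. It satisfies
$\varpi(t)\ge(1+|t|)^{-1-3\kappa}/C_*$ and $\int\varpi(t)(1+|t|)^{2\kappa}dt<\infty$. Since
$e^{-\lambda|x|}=\int e^{-\ii tx}p_\lambda(t)\,dt$, inequality \eqref{eq:test} with
$V=|X^0_1-X^0_4|$ gives
\[
  \Big|\int_{-\infty}^\infty\E\big[\phi_T(\ii t)\phi_{T'}(-\ii t)-|\phi(\ii t)|^2\big]
  \varpi(t)\,dt\Big|\le C_*\delta .
\]
Substitute $\phi_T=\phi+F_T$ and $\phi_{T'}=\phi+F_{T'}$. The two cross terms are mixtures over
$\lambda$ of
\[
  \int_{-\infty}^\infty\bar F(\ii t)\phi(-\ii t)p_\lambda(t)\,dt
  =\frac1{\pi\ii}\int_{-\ii\infty}^{\ii\infty}
  \frac{\bar F(\zeta)}{(1-\zeta)^a}\,\frac{\lambda\,d\zeta}{\lambda^2-\zeta^2}.
\]
We have $|\bar F|\le2$ on the right half-plane. So \eqref{eq:two} with $\vartheta_1=\pi/2$,
together with \eqref{eq:jensen}, gives $|\bar F|\le C_*\delta^{1-\kappa}$ on the rays
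$\arg\zeta=\pm\kappa$. Rotate the contour onto these rays, which crosses no singularity. There
$|1-\zeta|\ge\sin\kappa$ and $|\lambda^2-\zeta^2|\ge(\lambda^2+|\zeta|^2)/C_*$. The integral is
thus at most $C_*\delta^{1-\kappa}$ in modulus, uniformly in $\lambda$. Write
\[
  \langle f,g\rangle=\E\int_{-\infty}^\infty f(\ii t)\overline{g(\ii t)}\,\varpi(t)\,dt,\qquad
  \norm f_\varpi^2=\langle f,f\rangle .
\]
We have shown that
\begin{equation}
  |\langle F_T,F_{T'}\rangle|\le C_*\delta^{1-\kappa}.
  \label{eq:cov}
\end{equation}

\emph{The nonlinear part is small.} Write $F_T=\rho_T-\phi\Delta_T$, where
$\rho_T=\phi\,\psi(\Delta_T)$. For $t>0$ we claim that
\begin{equation}
  |\rho_T(\ii t)|^2\le C_*|\phi(\ii t)|^2|\Delta_T(\ii t)|^4+C_*\phi(t)\,\psi(\Delta_T(t)).
  \label{eq:rho}
\end{equation}
If $|\Delta_T(\ii t)|\le1$, this follows from $|\psi(x)|\le|x|^2$. Otherwise
$|\rho_T|\le|\phi_T|+2|\phi\Delta_T|$ at $\ii t$, and only $|\phi_T(\ii t)|^2$ needs a bound. By
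Lemma \ref{lem:tv}(a),
\[
  |\phi_T(\ii t)|\le\min\{1,\;C_*\phi(t)e^{-\Delta_T(t)}\}.
\]
When $\Delta_T(t)\ge-1$, the square of this is at most $C_*|\phi(\ii t)|^2$. When
$\Delta_T(t)<-1$, it is at most $C_*\phi(t)\psi(\Delta_T(t))$, because $e^{-x}\le C\psi(x)$ for
$x<-1$. This proves \eqref{eq:rho}.

Now take $f=\Delta_T^2(1+\lambda)^{-a-\kappa}$ and $\vartheta_1=\pi-\kappa$. In this sector
$|1+\lambda u|\ge(1+|\lambda|u)/C_*$, so $|f|\le C_*$ for every schedule. On the positive axis
$\E|f|\le C_*\bar F$, by \eqref{eq:crude}. Square \eqref{eq:two} at $\vartheta=\pi/2$. The
exponent becomes $(\pi-2\kappa)/(\pi-\kappa)\in[1-\kappa,1]$, so Jensen's inequality and
\eqref{eq:jensen} give $\E|f(\ii t)|^2\le C_*\delta^{1-\kappa}$. The first term of
\eqref{eq:rho} therefore has mean at most $C_*\delta^{1-\kappa}(1+t)^{2\kappa}$. The second has
mean $C_*\bar F(t)$. Integrating against $\varpi$ and using \eqref{eq:jensen} again, we obtain
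\[
  \norm{\rho_T}_\varpi^2\le C_*\delta^{1-\kappa}.
\]

\emph{The linear part has negative covariance.} Given $T$ and the schedule, the mean of
$\Delta_{T'}$ is $-c\Delta_T/(N-c)$, because $\sum_i\Delta_i=0$. Hence
\[
  \frac c{N-c}\norm{\phi\Delta_T}_\varpi^2=|\langle\phi\Delta_T,\phi\Delta_{T'}\rangle|
  \le|\langle F_T,F_{T'}\rangle|+2\norm{\phi\Delta_T}_\varpi\norm{\rho_T}_\varpi
  +\norm{\rho_T}_\varpi^2 .
\]
All these norms are finite, so \eqref{eq:cov} gives
$\norm{\phi\Delta_T}_\varpi^2\le C_*\delta^{1-\kappa}$. The lower bound on $\varpi$ turns this into
\[
  \E\int_0^\infty|\Delta_T(\ii t)|^2(1+t)^{-2a-1-3\kappa}dt\le C_*\delta^{1-\kappa}.
\]
Cauchy-Schwarz and \eqref{eq:single} complete the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

\begin{proof}
Let $s_1,\dots,s_k$ be the sign changes in the window $(x_0D,x_1D)$. Put
$\vartheta'=\pi-\vartheta$ and $I=[x_0D+D^{2/3},\,x_1D-D^{2/3}]$. With $s=-\log u$, define
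\[
  R(u)=u^{\beta-1}\chi_I(s)\prod_{l=1}^k\tanh\frac{\pi(s-s_l)}{4\vartheta'} .
\]
This is analytic for $|\arg u|<\vartheta'$, and the product has modulus at most one there. By
\eqref{eq:chi}, $R$ decays faster than any power at zero and at infinity. Represent $R$ by
Cauchy's formula over the rays $\arg\zeta=\pm\vartheta'$. On these rays
$\int_0^1g(u)(u-\zeta)^{-1}du=\Delta[g](-1/\zeta)$, and $-1/\zeta$ has argument $\pm\vartheta$. So
\[
  \Big|\int_0^1gR\Big|\le\frac{e^{\pi^2}}\pi\int_0^\infty
  |\Delta[g](te^{\ii\vartheta})|\,t^{-\beta-1}\chi_I(\log t)\,dt\le C_*e^{-D},
\]
where we used $\chi_I(\log t)\le e^{-\log^2t}$ for $t<1$.

By \eqref{eq:chi}, the part of $\int_0^1|gR|$ outside the window is at most $C_*e^{-D^{4/3}}$.
Inside the window $gR$ has constant sign. Write $e^{-V(s)}$ for the modulus of the product on the
real line. Since $|g|\ge1$ and $\chi_I\ge1/3$ on $I$,
\[
  \int_I\{D-\beta s-V(s)\}\,ds\le\int_Ie^{D-\beta s-V(s)}ds\le C_* .
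\]
By \eqref{eq:newman}, $\int_IV\le k\pi\vartheta'$. Hence
$k\pi\vartheta'\ge\int_I(D-\beta s)\,ds-C_*$, which gives the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chirp}}

\begin{proof}
Put $f(s)=\lambda/(\lambda+e^s)$ and $m_\lambda=\min(1,|\lambda|)$. Then
\[
  \Delta[\tilde g_{b,U}](\lambda)=\int_0^\infty\chi(s)\,\Pi_b(\Phi(s)+U)\,f(s)\,ds,
\]
and $|f(s)|\le2m_\lambda$ for $s\ge0$, by \eqref{eq:sector}. Choose $s_0\in\{0,2\}$ and
$s_1\in\{\ell-2,\ell\}$, each at distance at least one from $\log|\lambda|$. Then
$|f|\le2m_\lambda$ also holds on the vertical lines through $s_0$ and $s_1$. By \eqref{eq:chi},
the integral outside $[s_0,s_1]$ is at most $C_*m_\lambda e^{-L^2/C_*}$.

The function $\Pi_b$ has mean zero, and its $k$th Fourier coefficient has modulus at most
$B/|k|$. The Fourier series converges in $L^2$, and $\Phi'>0$ on $[s_0,s_1]$, so we may integrate
term by term. It remains to bound
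\[
  I_k=\int_{s_0}^{s_1}\chi(s)\,e^{\ii k\Phi(s)}f(s)\,ds,\qquad k\ne0 .
\]
Fix a multiple $H$ of $2\pi$ with $H\ge2\pi/\kappa$. For $0\le s\le\ell$ and $0<|t|\le H$,
Taylor's formula gives, for large $L$,
\[
  t^{-1}\operatorname{Im}\Phi(s+\ii t)=\Phi'(s)+O(L/\ell^2)\ge\frac L\pi\{\xi(s/\ell)+\kappa\}.
\]
Move the path of $I_k$ to the other three sides of a rectangle of height $H$, upwards if $k>0$
and downwards if $k<0$. The vertical sides contribute at most
$C_*m_\lambda e^{-L^2/C_*}/|k|$. Since $f$ has period $2\pi\ii$, the horizontal side contributes
at most $C_*m_\lambda Le^{-2|k|L}$.

The poles of $f$ have residue $-1$, real part $\log|\lambda|$, and imaginary part at least
$\pi-|\arg\lambda|\ge\pi/3$ in modulus. At most $H/(2\pi)$ of them are crossed, and none is
crossed unless $|\lambda|>1$. Each contributes at most $C_*\{\eta(\lambda)e^{-\kappa L/3}\}^{|k|}$.
For large $L$ we obtain
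\[
  |I_k|\le C_*m_\lambda\big\{(\eta(\lambda)/2)^{|k|}+e^{-L}/|k|\big\}.
\]
Summing against $B/|k|$ proves the first bound. In $\tilde g_{b,0}+\tilde g_{b,\pi}$ the odd
values of $k$ cancel, which proves the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

\begin{proof}
Consider the measurable families $W'_b\ge0$ with $\sum_bW'_b=1$. Maximize
$\sum_bb\int u^qW'_b(u)\,du$ subject to $W'_b$ and $W_b$ having the same moments of degree less
than $q$, for $b<B$. The moments for $b=B$ then agree as well. A maximizer exists by weak-$*$
compactness.

We can perturb $W_1,\dots,W_{B-1}$ by arbitrary small polynomials of degree less than $q$, and
compensate in $W_B$. So the prescribed moment vector is an interior point of the set of
attainable ones. The optimal value is a concave function of this vector, and hence has a
supergradient there. This gives polynomials $P_b$ of degree less than $q$ such that the maximizer
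also maximizes
\[
  \sum_b\int\{bu^q+P_b(u)\}\,W'_b(u)\,du
\]
without the moment constraints. Almost everywhere it therefore puts all its weight on the largest
of the polynomials $bu^q+P_b(u)$. These are distinct, so they tie at no more than $qB(B-1)/2$
points. Cutting at those points gives the result.
\end{proof}

\end{document}
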